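# How Far Does a Posterior Sample Travel? Regret Bounds of Concurrent Thompson Sampling on Large Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In concurrent Thompson sampling, $n$ agents pool their experience and draw MDPs from a joint posterior. We ask how much of the society still helps an agent when experience stays private and agents show only their sampled MDPs to their neighbors in an undirected network. We assume a common prior and exact Bayesian inference.

Let $v(r)$ be $n$ divided by the number of radius-$r$ balls needed to cover the network. For every network and every prior over finite-horizon tabular MDPs of fixed size, the Bayesian regret over $K$ episodes, averaged over agents, is $\tilde O\big(\sum_{r\le\sqrt K}v(r)^{-1/2}\big)$. On trees with uniform volume doubling we prove a matching lower bound for the worst prior, so on these trees samples have an effective range of $\sqrt K$ hops.

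In particular, on trees with volume growth $r^d$, $1\le d\le2$, the worst-case regret is $\tilde\Theta(\sqrt{K/n}+K^{(2-d)/4})$. Up to logarithms, no connected network is worse than the path. On networks with at least quadratic growth, the minimax rate of full pooling is attained with an additive term that is polylogarithmic in $K$ and independent of $n$. The upper bounds also hold when neighbors see only each other's policies, or only each other's states and actions.

## 1 Introduction

Concurrent reinforcement learning lets many agents explore one environment in parallel [2]. Chen et al. [1] analyze the case in which each agent runs Thompson sampling. With $S$ states, $A$ actions, horizon $H$ and $T=KH$ steps, they give per-agent Bayesian regret bounds of $\tilde O(HS\sqrt{AT/n})$ for general priors and $\tilde O(H\sqrt{SAT/n})$ for Dirichlet priors. The factor $1/\sqrt n$ comes from merging all $n$ histories after every episode.

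Their algorithm produces another object that could be shared, namely each agent's sampled MDP. Suppose that agents show these samples to their neighbors and never merge their histories. An observation can then reach a distant agent only by influencing a chain of intermediate samples, each of which adds fresh noise. How far does it get, and at what size does a society stop benefiting from new members?

### 1.1 Our Contributions

First, we bound the per-agent regret on every network, under every prior, in terms of the network's covering numbers (Theorem 3.1). On a connected network the bound is
$$\tilde O\big(H\sqrt{SAT/n}+\mathrm{poly}(H,S,A)\,K^{1/4}\big).$$
The factor $K^{1/4}$ disappears when balls grow at least quadratically, as on a square grid. The first term equals the Dirichlet-prior bound of [1], here obtained for all priors and without pooling.

Second, we prove a lower bound for sample-sharing agents on every tree (Theorem 4.1). For MDPs of fixed size, it matches the upper bound up to logarithms on trees with uniform volume doubling (Theorem 4.2). On a path, the worst-case regret stops improving at about $n=\sqrt K$ agents and remains of order $K^{1/4}$. Every exponent between $0$ and $1/4$ occurs on some family of trees.

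### 1.2 Related Work

The Bayesian analysis of posterior sampling for reinforcement learning (PSRL) begins with [3]. Goo and Hong [4] recently proved that a single agent attains $\tilde O(\sqrt{H^3SAK})$ in leading order under arbitrary priors, matching the lower bound of [5]. Like them, we compare against an empirical model and use a total-variance bound in the style of [16]. For $n=1$ their lower-order term is smaller than ours.

In networked bandits, Lalitha and Goldsmith [6] let agents exchange entire posteriors, and Sankararaman et al. [8] design a protocol that exchanges arm recommendations. Posterior samples serve as messages in the federated Bayesian optimization method of [7]. To our knowledge, earlier work does not determine how the regret of sample-sharing agents depends on the geometry of a large network.

In social learning, the asymptotic error exponent of agents who watch each other's actions is bounded independently of the population [9, 10, 11]. Those results fix the signal strength, whereas our hard instances have signals that weaken as $K$ grows. Vives [12] showed that noisy observations of beliefs can reveal private information slowly. Our lower bound tracks a related effect along a network.

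Three ideas in our upper bound have precedents elsewhere: agreement between Bayesians with a common prior [13], the bias of adaptively selected estimates [14], and chaining over covers of a metric space [15].

## 2 Problem Formulation

**Environment:** Write $x=(h,s,a)\in[H]\times\mathcal S\times\mathcal A$. An MDP $M$ assigns to each $x$ a joint law of a reward in $[0,1]$ and a next state. The mean reward is $\bar R^M(x)$ and the transition law is $P^M_x$. The initial distribution is known, and $V^M(\pi)$ is the expected return of a policy $\pi$.

A fixed measurable rule selects a deterministic Markov policy $\pi^M$ that is optimal at every step and state. The true MDP $M^*$ is drawn from an arbitrary prior $\phi$, and $\pi^*=\pi^{M^*}$. Given $M^*$, every visit by any agent produces an independent draw.

**Network:** The agents are the vertices of an undirected graph $G$. Let $B(p,r)$ be the ball of radius $r$ around $p$, and let $\mathcal N(r)$ be the least number of radius-$r$ balls that cover $G$. Define
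$$v(r)=\frac{n}{\mathcal N(r)},\qquad \Psi_G(K)=\sum_{r=0}^{\lfloor\sqrt K\rfloor}\frac1{\sqrt{v(r)}}.$$
The function $v$ is nondecreasing and $v(0)=1$.

**Algorithm 1: Concurrent PSRL with Shared Samples**

> **Data:** prior $\phi$, network $G$, empty histories $\mathcal H_1^p$.
>
> For each episode $k=1,2,\dots$, every agent $p$ does the following in parallel.
> 1. Draw $M_{kp}\sim\mathbb P(M^*\in\cdot\mid\mathcal H^p_k)$ using fresh randomness.
> 2. Execute $\pi_{kp}=\pi^{M_{kp}}$, producing a path $\tau_{kp}=(s_1,a_1,\dots,s_{H+1})$ and rewards.
> 3. Form $\mathcal H^p_{k+1}$ by adding its own sample, path and rewards, together with $M_{kq}$ for each neighbor $q$.

The agents know the network and the protocol, so the posterior in step 1 accounts for how the neighbors' samples were generated. We do not address the cost of computing it.

**Regret:** Let $\Delta(\pi)=V^{M^*}(\pi^*)-V^{M^*}(\pi)$. The regret of agent $p$ and the per-agent regret are
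$$\mathrm{Reg}_p=\mathbb E\sum_{k=1}^K\Delta(\pi_{kp}),\qquad \mathcal R(K,G,\phi)=\frac1n\sum_p\mathrm{Reg}_p .$$

Our upper bounds allow step 3 to be replaced by any observation scheme of the following kind.

**Assumption 2.1. (Mutual Observation)** Each $\mathcal H_k^p$ contains agent $p$'s own past and is contained in the society's complete past. For every edge, at least one of the following holds.

- **(P)** Both endpoints know each other's past policies.
- **(T)** Both endpoints know each other's past paths. They need not know the rewards.

Algorithm 1 satisfies (P), since a sample determines its policy.

**Lemma 2.1. (Posterior Sampling [3])** For every bounded measurable $f$,
$$\mathbb E[f(M_{kp},\mathcal H_k^p)\mid\mathcal H^p_k]=\mathbb E[f(M^*,\mathcal H_k^p)\mid\mathcal H^p_k].$$

Throughout, $\lesssim$ hides a universal constant, and
$$L=\log(3HSAK),\qquad \Gamma=H^4S^2A^{3/2}L^{5/2}.$$
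The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$, which does not depend on $n$.

## 3 Upper Bound on General Networks

**Theorem 3.1. (Regret Bound under General Prior)** Under Assumption 2.1, for every network $G$, prior $\phi$ and integer $\rho\ge0$,
$$\mathcal R(K,G,\phi)\lesssim L\sqrt{\frac{H^3SAK}{v(\rho)}}+\Gamma\sum_{r=0}^{\rho}\frac1{\sqrt{v(r)}}.$$
In particular, $\mathcal R(K,G,\phi)\lesssim\Gamma\,\Psi_G(K)$.

The first term is the minimax rate for $v(\rho)$ agents who pool their data. The second is the cost of reaching distance $\rho$ without pooling.

**Corollary 3.2. (Polynomial Growth)** Under Assumption 2.1, suppose that $|B(p,r)|\ge c\min\{r^d,n\}$ for all $p$ and all integers $r\ge1$, where $c>0$ and $d\ge1$. Then, for every prior,
$$\mathcal R(K,G,\phi)\le C_{c,d}\,L\left(\sqrt{\frac{H^3SAK}{n}}+\Gamma K^{\max\{2-d,0\}/4}\right).$$
Every connected network satisfies the hypothesis with $c=d=1$.

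One learner can simulate the whole society in $nK$ episodes. The minimax lower bound for step-dependent MDPs [5] therefore shows that the first term is optimal up to logarithms, even with full pooling.

The proof, in Appendix A, has three steps. We first express an agent's regret through the correlation between its own observation noise and its own visit counts. We then show that neighbors have nearly equal counts, because their policies have the same law given what they both know. Finally, we replace each agent's counts by those of a nearby representative, so that the independent noises of all agents with that representative average out.

## 4 Lower Bound on Trees

In this section the agents run Algorithm 1 exactly as stated.

**Theorem 4.1. (Lower Bound on Trees)** Let $G$ be a tree and let $K\ge1$. Put
$$\Lambda=\max_p\sum_q e^{-\mathrm{dist}(p,q)/\sqrt K}.$$
For any $H,S\ge1$ and $A\ge2$, there is a prior under which every agent has $\mathrm{Reg}_p\gtrsim\sqrt{K/\Lambda}$.

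Say that $G$ has *uniform doubling with constant $C_G$* if $|B(p,2r+1)|\le C_G|B(q,r)|$ for all $p,q$ and all integers $r\ge0$.

**Theorem 4.2. (Sharp Rates)** Fix $H$, $S$ and $A\ge2$.

(i) On trees with a fixed uniform doubling constant,
$$\sup_\phi\mathcal R(K,G,\phi)=\tilde\Theta(\Psi_G(K)).$$

(ii) Let $1\le d\le2$. On trees for which $|B(p,r)|$ is within fixed constant factors of $\min\{r^d,n\}$ for all $p$ and $r\ge1$,
$$\sup_\phi\mathcal R(K,G,\phi)=\tilde\Theta\Big(\sqrt{K/n}+K^{(2-d)/4}\Big).$$
Arbitrarily large such trees exist for every $d\in[1,2]$, and paths have $d=1$.

The proof, in Appendix B, uses a prior under which all beliefs are Gaussian. If an agent has $u$ units of precision beyond what it holds in common with a neighbor, its next sample transmits at most $u^2$ of them. Weak evidence therefore waits a long time at each hop.

Distance alone does not cause this loss. On the path, under the same prior, relaying raw observations one hop per episode gives regret $O(L+\sqrt{K/n})$ (Remark B.1).

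## 5 Conclusion

We bounded the regret of sample-sharing Thompson agents on every undirected network, and showed that the dependence on the network and on $K$ is sharp on uniformly doubling trees. The lower bound uses both the tree structure and the observation of full samples. We have not proved it for networks with cycles or for agents who see only policies. We have also not optimized $\Gamma$, and the average-reward setting of [1] remains open.

## References

[1] Y. Chen, P. Dong, Q. Bai, M. Dimakopoulou, W. Xu, Z. Zhou. Society of agents: Regret bounds of concurrent Thompson sampling. NeurIPS, 2022.

[2] M. Dimakopoulou, B. Van Roy. Coordinated exploration in concurrent reinforcement learning. ICML, 2018.

[3] I. Osband, D. Russo, B. Van Roy. (More) efficient reinforcement learning via posterior sampling. NeurIPS, 2013.

[4] T. Goo, K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.

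[5] O. D. Domingues, P. Ménard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT, 2021.

[6] A. Lalitha, A. Goldsmith. Bayesian algorithms for decentralized stochastic bandits. arXiv:2010.10569, 2020.

[7] Z. Dai, B. K. H. Low, P. Jaillet. Federated Bayesian optimization via Thompson sampling. NeurIPS, 2020.

[8] A. Sankararaman, A. Ganesh, S. Shakkottai. Social learning in multi agent multi armed bandits. arXiv:1910.02100, 2019.

[9] M. Harel, E. Mossel, P. Strack, O. Tamuz. Rational groupthink. Quarterly Journal of Economics, 2021.

[10] W. Huang, P. Strack, O. Tamuz. Learning in repeated interactions on networks. Econometrica, 2024.

[11] F. Brandl. The social learning barrier. arXiv:2504.12136, 2025.

[12] X. Vives. How fast do rational agents learn? Review of Economic Studies, 1993.

[13] R. Aumann. Agreeing to disagree. Annals of Statistics, 1976.

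[14] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[15] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. Annals of Mathematical Statistics, 1969.

[16] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

[17] D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

[18] D. J. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024.

[19] T. Cover, J. Thomas. Elements of Information Theory, 2nd edition. Wiley, 2006.

# Supplementary Material

## A Proof of the Upper Bound

**Notation:** Put $X=HSA$ and $\delta=e^{-10L}$. The symbols $P,\bar R,V_h^\pi,V_h^*,Q^*$ refer to $M^*$. The squared Hellinger distance is $D^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$.

Let $\mu^{M,\pi}(x)$ be the probability that $\pi$ visits $x$ in $M$. It depends on $M$ only through its kernel. Write $\mu^\pi=\mu^{M^*,\pi}$, $\mu^*=\mu^{\pi^*}$ and $\langle\mu,g\rangle=\sum_x\mu(x)g(x)$. If $g$ is determined by $M^*$ and the past before episode $k$, then
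$$\mathbb E\langle\mu^{\pi_{kp}},g\rangle=\mathbb E\sum_{x\in\tau_{kp}}g(x).\tag{A.1}$$

Let $N^p_k(x)$ count the visits of agent $p$ to $x$ before episode $k$. For $m\ge1$ set $g^m_{kp}(x)=\min\{1,m/N^p_k(x)\}$, with value $1$ at count zero. Put $b_{kp}=g_{kp}^{SL}$. Each $x$ is visited at most once per episode, so
$$\sum_k\sum_{x\in\tau_{kp}}g^m_{kp}(x)\le X\Big(1+\sum_{i=1}^K\frac mi\Big)\lesssim mXL.\tag{A.2}$$

**Private Estimates:** Given $M^*$, generate independently for every $(p,x)$ an i.i.d. sequence of rewards and next states $(R^p_{x,i},S^p_{x,i})_{i\ge1}$. Agent $p$ reads entry $i$ on its $i$-th visit to $x$. This does not change the law of the process.

We need an estimate that varies smoothly with the visit count. Let $\omega_0$ be the piecewise linear function through $(0,0),(1,1),(2,1),(4,0)$. For $j\ge1$, let $\omega_j$ be the piecewise linear function through $(2^j,0),(2^{j+1},1),(2^{j+2},0)$. Each function vanishes outside its indicated range. For integers $N\ge1$,
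$$\sum_j\omega_j(N)=1,\qquad \omega_j(N)>0\ \Rightarrow\ 2^j\le N<2^{j+2}.\tag{A.3}$$
All sums over $j$ run over the $O(L)$ levels $0\le j\le\log_2K$.

Define an MDP $\hat M_{kp}$ as follows. At a visited $x$, take the empirical law of the first $2^j$ entries with weight $\omega_j(N^p_k(x))$, and sum over $j$. At an unvisited $x$, use any fixed law. By (A.3), $\hat M_{kp}$ is $\mathcal H^p_k$-measurable. Its kernel and mean rewards are denoted by $\hat P_{kp}$ and $\hat R_{kp}$.

Finally, for $x=(h,s,a)$ define
$$\zeta^p_{x,j}=2^{-j}\sum_{i\le2^j}\big(R^p_{x,i}+V^*_{h+1}(S^p_{x,i})-Q^*(x)\big),$$
$$W^p_{x,j}=\sum_{k=1}^K\omega_j(N^p_k(x))\big(\mathbf 1\{x\in\tau_{kp}\}-\mu^*(x)\big).$$
Given $M^*$, the summands of $\zeta^p_{x,j}$ are centered, bounded by $H$, and independent across $p$ and $i$. Call their variance $\sigma^2(x)$. For a set $U$ of agents, write $\zeta^U=\sum_{p\in U}\zeta^p$.

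### A.1 Useful Lemmas

**Lemma A.1. (Square-Root Martingale Bound)** Let $Y_1,\dots,Y_K\in[0,1]$ be adapted, with conditional means $y_k$ given the past. For $t\ge1$, with probability at least $1-2Ke^{-t}$,
$$\Big|\sqrt{\textstyle\sum_{l\le k}Y_l}-\sqrt{\textstyle\sum_{l\le k}y_l}\Big|\lesssim\sqrt t\quad\text{for all }k\le K.$$

**Lemma A.2. (Hellinger Subadditivity, cf. [18])** The squared Hellinger distance between the path laws of $\pi$ under $P$ and under another kernel $P'$ is at most $5\sum_x\mu^\pi(x)D^2(P_x,P'_x)$.

**Lemma A.3. (Total Variance)** For every deterministic Markov policy $\pi$ and step $h$,
$$\langle\mu^\pi,\sigma^2\rangle\le6H^2,\qquad \mathbb E_\pi\big[(V_h^*-V_h^\pi)(s_h)^2\big]\le H\Delta(\pi).$$
Here $\mathbb E_\pi$ averages over one episode of $\pi$ in the fixed MDP $M^*$.

**Lemma A.4. (Confidence Sets and Visits)** For a sufficiently large universal constant $C_0$, let $\mathcal M_{kp}$ be the set of MDPs $M$ with
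$$D^2(\hat P_{kp,x},P^M_x)+(\hat R_{kp}(x)-\bar R^M(x))^2\le C_0b_{kp}(x)\quad\text{for all }x.$$
For each $p$, we have $\mathbb P(\exists k\le K:M^*\notin\mathcal M_{kp})\le\delta$. Moreover, for every $m\ge1$,
$$\mathbb E\sum_k\langle\mu^{\pi_{kp}}+\mu^*,g^m_{kp}\rangle\lesssim(m+HSL)XL.\tag{A.4}$$

**Lemma A.5. (Decomposition of the Regret)** For every agent $p$,
$$\mathrm{Reg}_p\le2\,\mathbb E\sum_{x,j}\zeta^p_{x,j}W^p_{x,j}+O(\Gamma).$$

**Lemma A.6. (Agreement of Neighbors)** Let $\beta=C_1\sqrt{SX}\,L$, where $C_1\ge1$ is a sufficiently large universal constant. For each edge $\{p,q\}$, with probability $1-O(K\delta)$,
$$\Big|\sqrt{N_k^p(x)}-\sqrt{N_k^q(x)}\Big|\le\beta\quad\text{for all }x\text{ and }k\le K+1.$$

**Lemma A.7. (Noise of a Group)** For every deterministic set $U$ of agents and every agent $p$,
$$\mathbb E\sum_{x,j}|\zeta^U_{x,j}|\,|W^p_{x,j}|\lesssim\sqrt{|U|}\big(L\sqrt{H^3SAK}+\Gamma\big).\tag{A.5}$$
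For every edge $\{p,q\}$,
$$\mathbb E\sum_{x,j}|\zeta^U_{x,j}|\,|W^p_{x,j}-W^q_{x,j}|\lesssim\sqrt{|U|}\,\Gamma.\tag{A.6}$$

### A.2 Proof of Theorem (3.1) and Corollary (3.2)

*Proof of Theorem 3.1.* Let $r_0=0$ and $r_i=\min\{2^{i-1},\rho\}$ for $i\ge1$. Let $I$ be the first index with $r_I=\rho$. Let $\mathcal C_i$ be the set of centers of a smallest cover by radius-$r_i$ balls, and let $f_i$ map each agent to a point of $\mathcal C_i$ within distance $r_i$.

Set $c_0(p)=p$ and $c_i(p)=f_i(c_{i-1}(p))$. For each $i$, the sets $U_{i,c}=\{p:c_i(p)=c\}$ partition the agents. By Cauchy–Schwarz,
$$\sum_{c\in\mathcal C_i}\sqrt{|U_{i,c}|}\le\sqrt{n\,\mathcal N(r_i)}=\frac n{\sqrt{v(r_i)}}.$$
For each $(x,j)$, telescoping gives
$$\sum_p\zeta^pW^p=\sum_{c\in\mathcal C_I}\zeta^{U_{I,c}}W^c+\sum_{i=1}^I\sum_{c\in\mathcal C_{i-1}}\zeta^{U_{i-1,c}}\big(W^c-W^{f_i(c)}\big).$$
Apply (A.5) to the first sum. In the second, expand each difference along a path of at most $r_i$ edges and apply (A.6) to each edge. Lemma A.5 then yields
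$$\mathcal R\lesssim\frac{L\sqrt{H^3SAK}}{\sqrt{v(\rho)}}+\Gamma+\Gamma\sum_{i=1}^I\frac{r_i}{\sqrt{v(r_{i-1})}}.$$

The term $i=1$ of the last sum equals $1=v(0)^{-1/2}$. For $i\ge2$, monotonicity of $v$ bounds term $i$ by
$$4\sum_{2^{i-3}<r\le2^{i-2}}v(r)^{-1/2}.$$
These ranges of integers are disjoint and lie in $[1,\rho]$, which proves the first claim.

For the second claim take $\rho=\lfloor\sqrt K\rfloor$, and note that $\sqrt{K/v(\rho)}\le(\rho+1)/\sqrt{v(\rho)}\le\Psi_G(K)$. □

*Proof of Corollary 3.2.* Take a maximal set of agents at pairwise distances greater than $r$. Its radius-$r$ balls cover $G$, and its radius-$\lfloor r/2\rfloor$ balls are disjoint. Hence
$$v(r)\ge\min_p|B(p,\lfloor r/2\rfloor)|.\tag{A.7}$$
Choose $\rho=\lceil\min\{\sqrt K,n^{1/d}\}\rceil$. For $1\le r\le\rho$ we then have $v(r)\ge c'r^d$, where $c'>0$ depends only on $c$ and $d$. In particular, $v(\rho)\ge c'\min\{K^{d/2},n\}$. The claim follows from Theorem 3.1 and
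$$\sum_{r=1}^\rho r^{-d/2}\le\rho^{\max\{1-d/2,0\}}(1+\log\rho).\qquad\square$$

### A.3 Proof of Lemmas (A.1)–(A.4)

*Proof of Lemma A.1.* Consider a martingale with increments bounded by $1$. Freedman's inequality [17] bounds by $2e^{-t}$ the probability that, at some time, its absolute value exceeds $\sqrt{2\nu t}+2t$ while its predictable variance is at most $\nu$.

Write $a=\sum_{l\le k}Y_l$ and $b=\sum_{l\le k}y_l$. The predictable variance of $a-b$ is at most $b$. A union bound over $\nu=1,\dots,K$ gives $|a-b|\lesssim\sqrt{bt}+t$ for all $k$. If $b\ge t$, use $|\sqrt a-\sqrt b|\le|a-b|/\sqrt b$. Otherwise use $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. □

*Proof of Lemma A.2.* Along a path drawn under $P$, let
$$\ell_h=\sqrt{P'_{x_h}(s_{h+1})/P_{x_h}(s_{h+1})},\qquad Y_h=\ell_1\cdots\ell_h,\qquad D_h^2=D^2(P_{x_h},P'_{x_h}).$$
The squared distance to be bounded is $2(1-\mathbb EY_H)$. Given the path up to $x_h$, the variable $\ell_h-1$ has mean $-D_h^2/2$ and second moment at most $D_h^2$.

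The function $\psi(y)=2y^2/(1+y^2)$ satisfies $\psi(y)\le y$, $\psi(1)=1$ and $0\le y\psi'(y)\le1$ for $y\ge0$. With $a=y^2$ and $\ell\ge0$,
$$\psi(y\ell)-\psi(y)-y\psi'(y)(\ell-1)=\frac{2a\,(1-a(2\ell+1))}{(1+a)^2(1+a\ell^2)}(\ell-1)^2\ge-2(\ell-1)^2,$$
because $(1+a)(1+a\ell^2)\ge a(1+\ell)^2$. Therefore $\mathbb E\psi(Y_h)\ge\mathbb E\psi(Y_{h-1})-\frac52\mathbb ED_h^2$. Summing over $h$ proves the claim. □

*Proof of Lemma A.3.* Let $\gamma_h=V_h^*(s_h)-Q^*(x_h)\ge0$. Telescoping gives
$$\mathbb E_\pi\Big[\sum_{h'\ge h}\gamma_{h'}\,\Big|\,s_h\Big]=(V_h^*-V_h^\pi)(s_h)\le H,\qquad \mathbb E_\pi\sum_h\gamma_h=\Delta(\pi).$$
This proves the second inequality. It also gives $\mathbb E_\pi(\sum_h\gamma_h)^2\le2H\Delta(\pi)\le2H^2$.

The martingale differences $R_h+V^*_{h+1}(s_{h+1})-Q^*(x_h)$ have conditional variances $\sigma^2(x_h)$. Their sum is $\sum_hR_h-V_1^*(s_1)+\sum_h\gamma_h$, whose second moment is at most $2H^2+4H^2$. □

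*Proof of Lemma A.4.* For the empirical law $\hat P$ of $m$ draws from a law $P$ on $S$ points, the method of types [19] gives
$$\mathbb P(\mathrm{KL}(\hat P\|P)>t)\le(m+1)^Se^{-mt}.$$
Combine this with $D^2\le\mathrm{KL}$ and with Hoeffding's inequality for the rewards. With probability at least $1-\delta$, both squared errors of the level-$j$ empirical law are $O(SL2^{-j})$ for every $(x,j)$. Both errors are also bounded and convex in the estimate. The first claim now follows from (A.3).

The part of (A.4) involving $\mu^{\pi_{kp}}$ follows from (A.1) and (A.2). For the other part, Lemma 2.1 gives
$$\mathbb E\langle\mu^*,g^m_{kp}\rangle=\mathbb E\langle\mu^{M_{kp},\pi_{kp}},g^m_{kp}\rangle,\qquad \mathbb P(M_{kp}\notin\mathcal M_{kp})\le\delta.$$
If both $M^*$ and $M_{kp}$ lie in $\mathcal M_{kp}$, then $D^2(P_x,P_x^{M_{kp}})\le4C_0b_{kp}(x)$. Apply $a\le2b+2(\sqrt a-\sqrt b)^2$ to the two probabilities of each path. The sum of $g^m_{kp}$ along a path is at most $H$, so Lemma A.2 gives
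$$\langle\mu^{M_{kp},\pi_{kp}},g^m_{kp}\rangle\lesssim\langle\mu^{\pi_{kp}},\,g^m_{kp}+Hb_{kp}\rangle.$$
Sum over $k$ using (A.1) and (A.2). The failure events contribute at most $2\delta HK\le2$. □

### A.4 Proof of Lemma (A.5)

*Proof.* Fix $k$ and $p$, and drop them from the subscripts of $\hat M$, $\hat P$, $\hat R$ and $b$. Let $Z(\pi)=V^{\hat M}(\pi)-V^{M^*}(\pi)$. Lemma 2.1 gives $\mathbb EV^{\hat M}(\pi_{kp})=\mathbb EV^{\hat M}(\pi^*)$, so
$$\mathbb E\Delta(\pi_{kp})=\mathbb E[Z(\pi_{kp})-Z(\pi^*)].\tag{A.8}$$
Subtracting the Bellman equations of the two MDPs gives
$$(\hat V_h^\pi-V_h^\pi)(s)=\mathbb E_\pi\Big[\sum_{h'\ge h}\Big((\hat R-\bar R)(x_{h'})+(\hat P-P)_{x_{h'}}\hat V^\pi_{h'+1}\Big)\,\Big|\,s_h=s\Big].\tag{A.9}$$

Let $e_k(x)=\sum_j\omega_j(N^p_k(x))\zeta^p_{x,j}$. At a visited $x$ this equals $(\hat R-\bar R)(x)+(\hat P-P)_xV^*_{h+1}$, and at an unvisited $x$ it is zero. Write
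$$Z(\pi)=\underbrace{\langle\mu^\pi,e_k\rangle}_{(1)}+\underbrace{\mathrm{Rem}_k(\pi)}_{(2)}.$$

**Evaluation of part (1):** By (A.1) and the definition of $W^p$,
$$\mathbb E\sum_k\langle\mu^{\pi_{kp}}-\mu^*,e_k\rangle=\mathbb E\sum_{x,j}\zeta^p_{x,j}W^p_{x,j}.$$

**Bound on part (2):** Suppose that $M^*\in\mathcal M_{kp}$. Put $u(\pi)=\langle\mu^\pi,b\rangle$ and $f_h=\hat V_h^\pi-V_h^*$. By (A.9), a visited $x$ contributes $\mu^\pi(x)(\hat P-P)_xf_{h+1}$ to the remainder. An unvisited $x$ contributes at most $H\mu^\pi(x)b(x)$ in absolute value.

The identity $\hat P-P=2\sqrt P(\sqrt{\hat P}-\sqrt P)+(\sqrt{\hat P}-\sqrt P)^2$ gives
$$|(\hat P-P)_xf_{h+1}|\lesssim\sqrt{b(x)\,P_xf_{h+1}^2}+Hb(x).$$
By Cauchy–Schwarz,
$$|\mathrm{Rem}_k(\pi)|\lesssim Hu(\pi)+\sqrt{u(\pi)\textstyle\sum_h\mathbb E_\pi f_h(s_h)^2}.$$

Each summand in (A.9) is $O(H\sqrt{b(x_{h'})})$, since $\|\hat P_x-P_x\|_1\le2D(\hat P_x,P_x)$. Hence $\mathbb E_\pi(\hat V^\pi_h-V_h^\pi)(s_h)^2\lesssim H^3u(\pi)$. Together with Lemma A.3, this gives
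$$\sum_h\mathbb E_\pi f_h(s_h)^2\lesssim H^4u(\pi)+H^2\Delta(\pi).$$
The AM–GM inequality now yields
$$|\mathrm{Rem}_k(\pi)|\le\tfrac12\Delta(\pi)+O(H^2u(\pi)).$$

Apply this to $\pi_{kp}$ and to $\pi^*$, for which $\Delta(\pi^*)=0$. When $M^*\notin\mathcal M_{kp}$, use $|\mathrm{Rem}_k|\le2H^2$ instead. By (A.4) with $m=SL$,
$$\mathbb E\sum_k\big(|\mathrm{Rem}_k(\pi_{kp})|+|\mathrm{Rem}_k(\pi^*)|\big)\le\tfrac12\mathrm{Reg}_p+O(H^4S^2AL^2).$$
Sum (A.8) over $k$ and rearrange. □

### A.5 Proof of Lemma (A.6)

*Proof.* **Case (P):** Let $\mathcal G_k$ be generated by the policies of $p$ and $q$ before episode $k$. Then $\mathcal G_k\subseteq\mathcal H_k^p\cap\mathcal H_k^q$. For any fixed $[0,1]$-valued function $\varphi$ of a policy, Lemma 2.1 and the tower property give
$$\mathbb E[\varphi(\pi_{kp})\mid\mathcal G_k]=\mathbb E[\varphi(\pi^*)\mid\mathcal G_k]=\mathbb E[\varphi(\pi_{kq})\mid\mathcal G_k].$$
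Lemma A.1 therefore compares the two agents' sums of $\varphi$ with the same sum of conditional means.

Apply this to every function $\varphi(\pi)=\mu^{P',\pi}(x)$, where $P'$ ranges over kernels whose entries are multiples of $1/(SHK)$. There are at most $X(SHK+1)^{SX}$ such functions, so a union bound with failure probability $\delta$ needs only $t=O(SXL)$.

Every kernel, including the true one, is within total variation $1/(HK)$ in each row of some such $P'$. The corresponding visit probabilities differ by at most $1/K$. Thus, with probability at least $1-\delta$, for all $x$ and $k$,
$$\Big|\sqrt{\textstyle\sum_{l<k}\mu^{\pi_{lp}}(x)}-\sqrt{\textstyle\sum_{l<k}\mu^{\pi_{lq}}(x)}\Big|\lesssim\sqrt{SXL}.$$

Finally, apply Lemma A.1 to each agent's visit indicators, conditioning on $M^*$, the complete past and the current policies. With failure probability $O(\delta)$, this replaces each sum by the corresponding count at a cost of $O(\sqrt L)$.

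**Case (T):** Let $\mathcal G_k$ be generated by the two agents' past paths. Again $\mathcal G_k\subseteq\mathcal H_k^p\cap\mathcal H_k^q$. Define a $\mathcal G_k$-measurable kernel $\tilde P_k$ by using, at each $x$, the estimate of whichever agent has the larger count. Put
$$y_k^p(x)=\mathbb E[\mu^{\pi_{kp}}(x)\mid\mathcal G_k],\qquad \tilde y_k(x)=\mathbb E[\mu^{\tilde P_k,\pi^*}(x)\mid\mathcal G_k].$$
By Lemma 2.1, $\tilde y_k$ is unchanged if $\pi^*$ is replaced by $\pi_{kp}$ or by $\pi_{kq}$.

Let $\mathcal B$ be the event that some confidence set of $p$ or $q$ excludes $M^*$. Outside $\mathcal B$ we have $D^2(P_x,\tilde P_{k,x})\le C_0b_{kp}(x)$. The function $(\sqrt a-\sqrt b)^2$ is jointly convex, so Jensen's inequality, data processing and Lemma A.2 give
$$\Big(\sqrt{y_k^p(x)}-\sqrt{\tilde y_k(x)}\Big)^2\lesssim\langle y_k^p,b_{kp}\rangle+\mathbb P(\mathcal B\mid\mathcal G_k).$$

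By Markov's inequality, $\sum_k\mathbb P(\mathcal B\mid\mathcal G_k)\le1$ except with probability $2K\delta$. Next apply Lemma A.1 to $Y_k=H^{-1}\sum_{x\in\tau_{kp}}b_{kp}(x)$ in the filtration $\mathcal G$. With (A.2), this gives $\sum_k\langle y^p_k,b_{kp}\rangle\lesssim SXL^2$ except with probability $\delta$. The triangle inequality in $\ell^2$ then gives, for all $x$ and $k$,
$$\Big|\sqrt{\textstyle\sum_{l<k}y^p_l(x)}-\sqrt{\textstyle\sum_{l<k}\tilde y_l(x)}\Big|\lesssim\sqrt{SX}\,L.$$
The same holds for $q$. Since $y_k^p(x)=\mathbb P(x\in\tau_{kp}\mid\mathcal G_k)$, Lemma A.1 again replaces these sums by the counts. □

### A.6 Proof of Lemma (A.7)

*Proof.* Apply the inequalities of Hoeffding and Bernstein conditionally on $M^*$. With probability at least $1-\delta$, for all $(x,j)$,
$$|\zeta^U_{x,j}|\lesssim\sqrt{|U|}\,\min\Big\{H\sqrt{L2^{-j}},\ \sigma(x)\sqrt{L2^{-j}}+HL2^{-j}\Big\}.\tag{A.10}$$

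We always have $|W^p_{x,j}|\le K$ and $\mathbb E(\zeta^U_{x,j})^2\le H^2|U|$. By Cauchy–Schwarz, an event of probability $O(K\delta)$ therefore contributes
$$O\big(XLKH\sqrt{|U|K\delta}\big)=O\big(\sqrt{|U|}\big)$$
to the left side of (A.5) or (A.6). It suffices to bound each sum on the event where (A.10) holds and, for (A.6), where the conclusion of Lemma A.6 holds.

**Bound on (A.5):** Let $m=HSL$ and define
$$\eta_k(x)=\sigma(x)\sqrt{Lg^m_{kp}(x)/m}+H\sqrt L\,g^m_{kp}(x).$$
Use the first bound in (A.10) when $N_k^p(x)\le m$, and the second otherwise. With (A.3), this gives
$$\sum_j\omega_j(N^p_k(x))|\zeta^U_{x,j}|\lesssim\sqrt{|U|}\,\eta_k(x).$$
The function $\eta_k$ is nonnegative and is determined by $M^*$ and the past. By the definition of $W^p$ and (A.1), it remains to bound $\mathbb E\sum_k\langle\mu^{\pi_{kp}}+\mu^*,\eta_k\rangle$. By Cauchy–Schwarz, Lemma A.3 and (A.4), this is at most a constant times
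$$\sqrt{KH^2}\sqrt{XL^2}+H\sqrt L\,mXL\ \le\ L\sqrt{H^3SAK}+\Gamma.$$

**Bound on (A.6):** Let $\Omega_j(N)=\sum_{i=0}^{N-1}\omega_j(i)$. Then
$$W^p_{x,j}=\Omega_j(N^p_{K+1}(x))-\mu^*(x)\sum_k\omega_j(N_k^p(x)).$$
The function $\Omega_j$ is $1$-Lipschitz, $\omega_j$ is $2^{-j}$-Lipschitz, and both are constant beyond $2^{j+2}$. Hence $|\sqrt N-\sqrt{N'}|\le\beta$ implies
$$2^{-j/2}|\Omega_j(N)-\Omega_j(N')|\le4\beta,\qquad 2^{-j/2}|\omega_j(N)-\omega_j(N')|\le\min\{1,4\beta2^{-j}\}.$$
By (A.3), at most two weights are nonzero at a count $N$, and their levels satisfy $2^{-j}\le4/N$. It follows that
$$\sum_j2^{-j/2}|W^p_{x,j}-W^q_{x,j}|\lesssim\beta L+\mu^*(x)\sum_k\big(g^\beta_{kp}(x)+g^\beta_{kq}(x)\big).$$
Combine this with the first bound in (A.10), sum over $x$, and apply (A.4). The result is at most a constant times
$$\sqrt{|U|}\,H\sqrt L\,(\beta+HSL)XL\lesssim\sqrt{|U|}\,\Gamma.\qquad\square$$

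## B Proof of the Lower Bound

**The Prior:** Let $\theta\sim\mathcal N(0,1)$ and $\epsilon=1/(8\sqrt{K\Lambda})$. Take one state, one step and two actions $a=\pm1$. Action $a$ pays $\Phi(aY)\in[0,1]$, where $Y\sim\mathcal N(\epsilon\theta,1)$ and $\Phi$ is the standard normal distribution function. Its mean reward is $\Phi(a\epsilon\theta/\sqrt2)$. For larger $H,S,A$, duplicate actions and add unreachable states and steps with zero reward.

A sampled MDP is identified with its parameter $\theta_{kp}$, and the agent plays $\operatorname{sign}\theta_{kp}$. Its reward reveals its signal $Y_{kp}$ whichever action it takes. By induction on $k$, the parameter, signals and samples are jointly Gaussian. All conditional variances below are therefore deterministic.

For an edge $e=\{p,q\}$, let $\mathcal G^e_k$ be generated by the samples of $p$ and $q$ before episode $k$. Define
$$J_p(k)=\frac1{\mathrm{Var}(\theta\mid\mathcal H^p_k)},\qquad J_e(k)=\frac1{\mathrm{Var}(\theta\mid\mathcal G_k^e)},$$
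$$u_{pq}=J_p-J_e\ge0,\qquad \iota_{pq}=\frac{u_{pq}^2}{J_p+u_{pq}}.$$
Let $\mathcal T_{pq}$ be the component containing $p$ after $e$ is deleted, and put
$$\Lambda_{pq}=\sum_{o\in\mathcal T_{pq}}e^{-\mathrm{dist}(o,p)/\sqrt K}\le\Lambda.$$
We write $o\sim p$ when $o$ and $p$ are neighbors.

### B.1 Useful Lemmas

**Lemma B.1. (Precision Recursion)** All precisions equal $1$ at $k=1$. For every agent $p$ and edge $e=\{p,q\}$,
$$J_p(k+1)=J_p(k)+\epsilon^2+\sum_{o\sim p}\iota_{op}(k),\qquad J_e(k+1)=J_e(k)+\iota_{pq}(k)+\iota_{qp}(k).$$

**Lemma B.2. (Bound on Transmission)** For all neighbors $p,q$ and all $k\le K$,
$$\iota_{pq}(k)\le(1+k/K)^2\epsilon^2\Lambda_{pq}.$$

### B.2 Proof of Theorem (4.1)

*Proof.* The definition of $\Lambda$ gives $1+e^{-1/\sqrt K}\sum_{o\sim p}\Lambda_{op}\le\Lambda$, so $1+\sum_{o\sim p}\Lambda_{op}\le3\Lambda$. By Lemmas B.1 and B.2, for $k\le K$,
$$J_p(k)\le1+4K\epsilon^2\Big(1+\sum_{o\sim p}\Lambda_{op}\Big)\le1+12K\epsilon^2\Lambda\le2.$$

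The variables $\theta$ and $\theta_{kp}$ are standard normal with correlation $1-1/J_p(k)\in[0,1/2]$. The event $\{\theta\ge1,\ \theta_{kp}<0\}$ therefore has probability at least a positive universal constant. On this event the agent loses at least $2\Phi(\epsilon/\sqrt2)-1\gtrsim\epsilon$. Summing over episodes gives
$$\mathrm{Reg}_p\gtrsim K\epsilon\gtrsim\sqrt{K/\Lambda}.\qquad\square$$

**Remark B.1.** Suppose instead that agents on a path relay raw signals, one hop per episode. Before episode $k\ge2$, each agent holds $\gtrsim k\min\{k,n\}$ signals, and each signal adds $\epsilon^2$ to its precision. Under the prior above, its expected regret in that episode is at most
$$\epsilon\,\mathbb E|\theta-\theta_{kp}|\lesssim(k\min\{k,n\})^{-1/2}.$$
The total is $O(L+\sqrt{K/n})$.

### B.3 Proof of Lemma (B.1)

*Proof.* Given $\mathcal G^e_k$, both $\theta$ and $\theta_{kp}$ have variance $1/J_e$. They are independent given $\mathcal H_k^p$. By the law of total variance, their covariance given $\mathcal G^e_k$ is $1/J_e-1/J_p$. Their correlation is therefore $\varrho=u_{pq}/J_p$.

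Given $\theta$ and $\mathcal G_k^e$, the sample $\theta_{kp}$ is thus Gaussian with slope $\varrho$ in $\theta$ and variance $(1-\varrho^2)/J_e$. As an observation of $\theta$, it has precision
$$\frac{\varrho^2J_e}{1-\varrho^2}=\frac{u_{pq}^2}{J_p+u_{pq}}=\iota_{pq}.$$

It remains to show that these precisions add. Given $\theta$, the joint density of all signals and samples through episode $k$ is a product $\prod_pF_p$. The factor $F_p$ is the product of agent $p$'s signal densities and sampling densities. It involves only $p$'s own variables and its neighbors' samples from before episode $k$.

Condition on $\theta$ and $\mathcal G^e_k$. Since $G$ is a tree, the density splits into one factor for $\mathcal T_{pq}$ and one for $\mathcal T_{qp}$. Hence $\theta_{kp}$ and $\theta_{kq}$ are conditionally independent. This proves the recursion for $J_e$.

Now condition on $\theta$ and $\mathcal H^p_k$. The density splits into factors for $Y_{kp}$, for $\theta_{kp}$, and for each branch $\mathcal T_{op}$ with $o\sim p$. The factor for $\mathcal T_{op}$ is $\prod_{o'\in\mathcal T_{op}}F_{o'}$, which is the same factor obtained by conditioning on $\theta$ and $\mathcal G_k^{\{o,p\}}$.

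So the neighbors' new samples are conditionally independent observations with precisions $\iota_{op}$. The signal $Y_{kp}$ adds $\epsilon^2$, and $p$'s own sample adds nothing. This proves the recursion for $J_p$. □

### B.4 Proof of Lemma (B.2)

*Proof.* Subtracting the two recursions in Lemma B.1 gives
$$u_{pq}(k+1)=u_{pq}(k)-\iota_{pq}(k)+\epsilon^2+\sum_{o\sim p,\ o\ne q}\iota_{op}(k).\tag{B.1}$$

We use induction on $k$. At $k=1$ every $\iota_{pq}$ is zero. Assume the claim at some $k<K$ for all ordered pairs of neighbors. Write $a=1+k/K\in[1,2]$ and $\bar\iota=a^2\epsilon^2\Lambda_{pq}$.

We have $\Lambda_{pq}=1+e^{-1/\sqrt K}\sum_{o\sim p,\,o\ne q}\Lambda_{op}$ and $e^{1/\sqrt K}\le1+2/\sqrt K$. Therefore
$$\epsilon^2+\sum_{o\sim p,\ o\ne q}\iota_{op}(k)\le(1+2/\sqrt K)\,\bar\iota.\tag{B.2}$$

Let $\chi(u)=u^2/(J_p(k)+u)$. Both $\chi(u)$ and $u-\chi(u)$ are increasing for $u\ge0$. Choose $\bar u$ with $\chi(\bar u)=\bar\iota$. The induction hypothesis gives $u_{pq}(k)\le\bar u$, so (B.1) and (B.2) imply
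$$u_{pq}(k+1)\le\bar u-\bar\iota+(1+2/\sqrt K)\bar\iota=\bar u+2\bar\iota/\sqrt K.$$
Since $J_p(k+1)\ge J_p(k)\ge1$,
$$\sqrt{\iota_{pq}(k+1)}\le\sqrt{\chi\big(\bar u+2\bar\iota/\sqrt K\big)}\le\sqrt{\bar\iota}+\frac{2\bar\iota}{\sqrt K}=\epsilon\sqrt{\Lambda_{pq}}\Big(a+2a^2\epsilon\sqrt{\Lambda_{pq}/K}\Big).$$
By the choice of $\epsilon$, the last parenthesis is at most $a+1/K$. This completes the induction. □

### B.5 Proof of Theorem (4.2)

*Proof.* The upper bounds are Theorem 3.1 and Corollary 3.2.

**Lower bound in (i):** Fix an integer $1\le r\le\sqrt K$. Uniform doubling and (A.7) give $|B(p,2^ir)|\le C_G^{i+1}v(r)$ for all $p$ and $i\ge0$. Hence
$$\sum_qe^{-\mathrm{dist}(p,q)/r}\le\Big(C_G+\sum_{i\ge1}e^{-2^{i-1}}C_G^{i+1}\Big)v(r).$$
Regret is nondecreasing in the number of episodes. Applying Theorem 4.1 with $r^2$ episodes therefore gives
$$\sup_\phi\mathcal R(K,G,\phi)\ge\frac{c\,r}{\sqrt{v(r)}},$$
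where $c>0$ depends only on $C_G$. Divide by $r$ and sum over $1\le r\le\sqrt K$, which loses a factor $O(L)$. The remaining term $r=0$ of $\Psi_G(K)$ is at most $\sqrt{C_G}$ times the term $r=1$, because $v(1)\le\max_p|B(p,1)|\le C_G$.

**Lower bound in (ii):** We have $\Lambda\le n$, and also
$$\Lambda\le\max_p\sum_{i\ge0}e^{-i}\,|B(p,(i+1)\sqrt K)|=O(K^{d/2}).$$
Theorem 4.1 gives the stated rate.

**Existence of the trees:** We use a self-similar construction. Let $G_0$ be one edge, and call its endpoints terminals. To form $G_{i+1}$, take $2^{\lfloor d(i+1)\rfloor-\lfloor di\rfloor}\in\{2,4\}$ copies of $G_i$ and identify one terminal from each copy. Declare two of the remaining terminals to be the terminals of $G_{i+1}$.

By induction, $G_i$ is a tree with $2^{\lfloor di\rfloor}$ edges and maximum degree at most $4$. Its terminals are leaves at distance $2^i$, and every vertex is within $2^i$ of each terminal.

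For $i\le I$, the tree $G_I$ is a union of copies of $G_i$ that meet only at terminals. A ball of radius $2^{i+1}$ contains an entire copy. A ball of radius less than $2^i$ lies in at most seven copies: one containing its center, and at most three more at each terminal of that copy. Thus $|B(p,r)|$ is within universal constant factors of $\min\{r^d,n\}$. □
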